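\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}

\title{Quantifying Input Tail Uncertainty in Rare-Event Estimation:\\
Guaranteed Coverage and Optimal Width for Light and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct confidence intervals for the probability $p$ of a rare event driven by $n$ i.i.d.\ inputs, when the input distribution is known only through $N$ observations. Experiments have shown that the bootstrap can under-cover severely in this problem, even with a fitted Pareto tail. Our interval has at least nominal coverage for every distribution on the real line, every increasing event, and all $n$ and $N$. We then compare it with all valid intervals. For the exceedance of a regularly varying sum, it has the optimal limiting width as soon as $N$ dominates $n/p$, and it uses no knowledge of the tail. For a light-tailed sum, given a crude tail bound and an exponential moment condition, it has the optimal limiting width on the logarithmic scale however fast $n$ grows with $N$. In both cases the upper limit attains the best constant, and the lower limit comes arbitrarily close to it.
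\end{abstract}

\section{Introduction.}

A simulated probability of ruin, overflow or system failure is only as trustworthy as the input distribution fed to the simulation. When this distribution is estimated from data, its error is usually reported through a confidence interval, obtained by resampling \cite{BS93} or by optimization over nearby distributions \cite{LQ}. Such intervals are justified by letting the data size grow while the model stays fixed. For a rare event this limit can be a poor guide, because the event may depend mostly on input values that the data do not contain.

Huang, Lam and Liu \cite{HLL} examined this issue for the exceedance probability $p$ of a sum of $n$ i.i.d.\ variables. They proved that truncating the input tail does far more damage under heavy tails than under light tails, and then tested the bootstrap numerically. With heavy tails it under-covered even when the data size $N$ exceeded $1/p$. Fitting a generalized Pareto tail helped in some settings, but in others its bias drove the coverage to zero. They therefore advised screening for heavy tails and, if these are found, collecting well over $n/p$ observations. As they noted, this presupposes a rough value of the unknown $p$. Their work leaves the following questions.

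\begin{enumerate}
\item \emph{Is there a confidence interval for $p$ that is valid at every data size, whether the tail is light, heavy or in between?}
\item \emph{Can the same interval be as short as any valid interval when the event is rare?}
\item \emph{How can tail extrapolation be used without its bias destroying the coverage?}
\end{enumerate}

Our answer to Question 1 is yes, for every event that is increasing in the inputs (Theorems \ref{thm:upper} and \ref{thm:lower}). The upper limit is a percentile of a weighted bootstrap whose weights do not depend on the model. The lower limit is a delta-method limit with an explicit correction. We show that a percentile cannot serve at the lower end, and that the weights at the upper end cannot sum to one (Proposition \ref{prop:obstruction}).

Both limits start from a fact familiar from geometric programming \cite{DPZ}: $\log p$ is convex in the logarithm of the input density. The obstacle is that a resample has no density with respect to a continuous truth, and has no mass in the unseen tail. We overcome it by replacing the uniform empirical process with a Lipschitz majorant whose slope is adapted to the rank. This turns a comparison in stochastic order into a likelihood ratio that factors into a data part and an identically distributed resampling part. The majorant is close enough to the process, on all scales at once, that nothing is lost to first order.

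This closeness answers Question 2 (Theorems \ref{thm:heavy}--\ref{thm:optimal}). For heavy tails the interval is efficient down to the threshold $n/p$ proposed in \cite{HLL}. For light tails it is efficient with no restriction linking $n$ and $N$, so $p$ may be far smaller than $e^{-N}$. As for Question 3, the upper limit accepts any upper bound on the tail, including one fitted to the same data. The bound has to be conservative but need not be accurate. For log-concave tails we obtain a suitable bound from two order statistics (Corollary \ref{cor:logconcave}).

The closest earlier results concern means. Romano and Wolf \cite{RW} showed that finite-sample validity and efficiency are compatible for a bounded mean. Gaffke \cite{Gaffke} and Learned-Miller and Thomas \cite{LMT} proposed the Bayesian bootstrap \cite{Rubin} with one extra observation at the end of the support. Vlassis and Thomas \cite{VT} recently proved that this is valid, and its efficiency and unbounded versions are studied in \cite{Ming,RMT}. We borrow the extra observation from these works, but none of their theorems. They treat linear functionals, whereas $p$ is a polynomial of arbitrarily high degree in the input distribution. For monotone functionals one can insert a simultaneous confidence band, following Anderson \cite{Anderson}, but this is inefficient already for $n=1$. Exact limits for system reliability \cite{Buehler,Li} optimize over finitely many component parameters. The guarantees for simulation outputs in \cite{LQ,CLL} are asymptotic. The works \cite{RS,Wood,DW} analyze point estimates of tail probabilities and rate functions.

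Section \ref{sec:setting} constructs the two limits and states their coverage. Section \ref{sec:width} analyzes their width, and Section \ref{sec:summary} lists takeaways and limitations. Proofs are in the appendix. We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $I(\cdot)$ for an indicator. The $\beta$-quantile of $Y$ is $\inf\{y:P(Y\le y)\ge\beta\}$. The constants $c,C>0$ may change from line to line.

\section{Setting and Theory.}\label{sec:setting}

Let $F$ be any distribution on $\R$. Let $h:\R^n\to[0,1]$ be Borel and nondecreasing in each coordinate, extended to $(-\infty,\infty]^n$ by monotone limits. For a finite measure $G$ on $(-\infty,\infty]$ put
\[
p(G)=\int h\,dG^{\otimes n},\qquad \bar G(x)=G((x,\infty]).
\]
The target is $p=p(F)$, and the data $X_1,\dots,X_N$ are i.i.d.\ from $F$, with empirical distribution $\hat F$. The problem of \cite{HLL} is $h=I(x_1+\dots+x_n>\gamma)$. Ruin within $n$ periods and the late completion of a project network are other examples. If $G$ has total mass $w$, then $p(G)=w^np(G/w)$ can be evaluated by ordinary simulation. As in the theory of \cite{HLL}, we neglect simulation error.

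Write $G\preceq G'$ if $\bar G\le\bar G'$ on $\R$. Integrating one coordinate at a time gives
\begin{equation}\label{eq:mono}
G\preceq G'\quad\Longrightarrow\quad p(G)\le p(G').
\end{equation}
Let $q(t)=\inf\{x:\bar F(x)\le t\}$ for $0<t<1$, so that $q(t)>x$ if and only if $t<\bar F(x)$. For a function $w\ge0$ on $(0,N)$, let $F[w]$ be the image of $w(s)\,ds/N$ under $s\mapsto q(s/N)$. Its tail at $x$ is $N^{-1}\int_0^{N\bar F(x)}w$. The measure $F_k=F[I(s>k)]$ is $F$ with its top $k/N$ of mass removed.

Suppose $p>0$. Let $Q$ be the law on $(0,1)^n$ with density $h(q(t_1),\dots,q(t_n))/p$. We call the average $g$ of its $n$ marginal densities the \emph{profile} of $F$. It records which tail quantiles the rare event uses. It is nonincreasing and bounded by $1/p$. With the notation $\ip gf=N^{-1}\int_0^Ng(s/N)f(s)\,ds$, Jensen's inequality gives, for bounded $\ell$,
\begin{equation}\label{eq:jensen}
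p(F[e^\ell])=p\,E_Q\,e^{\sum_i\ell(Nt_i)}\ \ge\ p\,e^{n\ip g\ell}.
\end{equation}
The profile $g_k$ of $F_k$ is defined by conditioning $Q$ on $\min_it_i>k/N$. In the same way,
\begin{equation}\label{eq:jensenk}
p(F[e^\ell I(s>k)])\ge p(F_k)\,e^{n\ip{g_k}\ell}.
\end{equation}
All this applies to $\hat F$ as well. For an integer $k$, the measure $\hat F_k$ omits the $k$ largest observations. Its profile is a step function that counts how often each rank is drawn in the rare event.

We now define the majorants. For $y\ge0$ and $s,t\in[0,N]$ let
\[
\eps_0(y)=\frac{\log(8+y)}{4\sqrt{8+y}},\quad
\eps(s)=\eps_0(\min\{s,N-s\}),\quad
d(s,t)=\Big|\int_s^t\eps\Big|,\quad
\kappa(s)=3\int_0^s\eps^2 .
\]
The function $\eps_0$ is decreasing and less than $1/5$. Let $V=(V_1,\dots,V_N)$ be i.i.d.\ uniform on $(0,N)$ and independent of the data. Put $R_V(s)=\#\{j:V_j<s\}$, $D_V(s)=s-R_V(s)$, and
\begin{align}
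a_V^+(t)&=\sup_{0\le s\le N}\{D_V(s)+\kappa(s)+d(s,R_V(s))-d(s,t)\},\label{eq:aplus}\\
a_V^-(t)&=\sup_{0\le s\le N}\{-D_V(s)+d(s,R_V(s))-d(s,t)\}.\label{eq:aminus}
\end{align}
These are least Lipschitz majorants for the metric $d$. (The constant-slope analogue for L\'evy processes is studied in \cite{AE}.) They satisfy $|(a_V^\pm)'|\le\eps$ almost everywhere and $a_V^\pm(0)\ge0$. Each expression in braces is monotone in $s$ between the jumps of $R_V$, so the suprema are easy to compute.

\subsection{Upper Limit.}

A \emph{tail envelope} is a nonincreasing right-continuous function $\bar E:\R\to[0,1]$, which may depend on the data. It represents the assertion $\bar F\le\bar E$. The choice $\bar E\equiv1$ asserts nothing. Put
\[
k_V=a_V^+(0),\qquad B_i=i+a_V^+(i)+k_V^2+7\quad(0\le i\le N).
\]
The $B_i$ are positive and increasing. The bootstrap replicate $G^*$ is the measure with tail
\begin{equation}\label{eq:replicate}
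\bar G^*(x)=\min\Big\{\frac1N B_{\#\{j:X_j>x\}},\ (2+k_V)\bar E(x)\Big\}.
\end{equation}
Before the envelope is applied, the $i$th largest observation has weight $(B_i-B_{i-1})/N$, and a point at $+\infty$ has weight $B_0/N=O_P(1/N)$. These weights sum to $1+O_P(\log^3N/N)$, by Lemma \ref{lem:majorant} below. The upper limit $p^+$ is the $(1-\alpha)$-quantile of $p(G^*)$ given the data.

\begin{theorem}[Finite-sample coverage of the upper limit]\label{thm:upper}
For all $F$, $h$, $n$, $N$ and $\alpha\in(0,1)$,
\[
P(p^+<p,\ \bar F\le\bar E)\le\alpha .
\]
In particular, $P(p\le p^+)\ge1-\alpha$ when $\bar E\equiv1$. The same holds with $\alpha=j/(m+1)$ if $p^+$ is replaced by the $j$th largest of $m$ conditionally independent replicates $p(G^*)$.
\end{theorem}

Thus the largest of 19 replicates is a valid 95\% upper limit. The theorem also holds for several independent inputs with independent data sets, each resampled by \eqref{eq:replicate}, with no adjustment of $\alpha$. This covers, for example, the waiting time of the $n$th customer in a first-come-first-served single-server queue, which increases in the service times and in the negated interarrival times.

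\subsection{Lower Limit.}

Fix $\pi\in(0,1/2]$. Following the device of data splitting \cite{Cox}, set aside $N_0=\lfloor\pi N\rfloor$ observations. Let $\tilde g$ be the profile of their empirical distribution, or $\tilde g\equiv1$ if it is undefined. In this subsection, $\hat F$, $V$, $\eps$ and $\ip\cdot\cdot$ refer to the remaining sample, of size $N_1=N-N_0$.

Let $k$ be the least integer in $[0,N_1]$ with $P(a_V^-(k)>k)\le\pi\alpha$. It exists because $a_V^-(N_1)\le N_1$. Let $\hat g$ be the profile of $\hat F_k$. Let $\eta$ be the $(1-\pi)\alpha$-quantile of $\ip{\tilde g}{\log(1-(a_V^-)')}$ given $\tilde g$. The lower limit is
\begin{equation}\label{eq:lowerlimit}
p^-=p(\hat F_k)\exp\big(n\eta-2n\ip{|\hat g-\tilde g|}{\eps}\big),
\end{equation}
with $p^-=0$ if $p(\hat F_k)=0$. The term $n\eta$ is the usual allowance for sampling error. The last term charges for any disagreement between the two subsamples about how the rare event occurs.

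\begin{theorem}[Finite-sample coverage of the lower limit]\label{thm:lower}
For all $F$, $h$, $n$, $N$ and $\alpha\in(0,1)$, we have $P(p^->p)\le\alpha$. Hence, with $\bar E\equiv1$, the interval $[p^-,p^+]$ has coverage at least $1-2\alpha$.
\end{theorem}

\subsection{Why the Two Limits Differ.}

Let $F$ be uniform on $\{0,1,2\}$, and put $\zeta(G)=\sqrt N(\bar G(j)-\bar F(j))_{j=0,1}$. Then $\zeta(\hat F)$ converges in law to a nondegenerate Gaussian vector $Y$. Call a resampling scheme $G^*$ \emph{consistent} if its total mass is $1+o_P(N^{-1/2})$ and the conditional law of $\zeta(G^*)-\zeta(\hat F)$ converges in probability to that of $Y$. The ordinary and Bayesian bootstraps are consistent.

\begin{proposition}[Obstructions to percentile limits]\label{prop:obstruction}
Fix $\alpha\in(0,1)$ and a consistent scheme.
\begin{enumerate}
\item[(1)] If $G^*$ has total mass one, there are increasing events for which the upper percentile limit misses $p$ with a probability whose limit inferior exceeds $\alpha$.
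\item[(2)] The same conclusion holds for the lower percentile limit, whatever the total mass.
\end{enumerate}
\end{proposition}

\section{From Coverage to Width.}\label{sec:width}

We now let $N\to\infty$, allowing the problem to vary with $N$, and assume $p>0$. Define
\[
v=\Big(\int_0^1(g-1)^2\Big)^{1/2},\qquad \sigma=\frac{nv}{\sqrt N},\qquad \tau=p\sigma .
\]
Here $\sigma$ and $\tau$ are the delta-method standard errors for $\log p$ and $p$. We call the interval \emph{efficient} if, with $Z$ standard normal,
\begin{equation}\label{eq:efficient}
\frac{\log(p^+/p)}{\sigma}\Rightarrow Z+z_\alpha
\qquad\text{and}\qquad
\frac{\log(p^-/p)}{\sigma}\Rightarrow\frac{Z-z_{(1-\pi)\alpha}}{\sqrt{1-\pi}} .
\end{equation}
The two miss probabilities then tend to $\alpha$ and $(1-\pi)\alpha$. If \eqref{eq:efficient} holds for every fixed $\pi$, then the second limit becomes $Z-z_\alpha$ when $\pi\to0$ slowly enough. Section \ref{sec:optimal} shows that no valid limits do better. Table \ref{tab} collects the results for sums.

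\begin{table}[ht]
\centering\small
\caption{Behavior of the interval for $p=P(S_n>nb)$, where $b$ exceeds the mean.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
Input & Tail information & Data size & Result\\
\hline
Regularly varying & none & $N\gg n/p$ & efficient, $\sigma\sim\sqrt{n/(Np)}$\\
Regularly varying & none & $n\log^3N\ll N=O(n/p)$ & $p^+=O_P(n/N)$, optimal order\\
$\psi(2\theta)<\infty$ & envelope as in \eqref{eq:envelope} & any $N\to\infty$ & efficient, $\sigma=\Theta(n/\sqrt N)$\\
\hline
\end{tabular}
\end{table}

\subsection{Heavy-Tailed Case.}

The result that we need for heavy tails holds for every distribution and every monotone model. In particular it applies to the log-normal and Weibull inputs that were studied only numerically in \cite{HLL}.

\begin{theorem}[Width without tail information]\label{thm:heavy}
Let $\bar E\equiv1$. Let $F$, $h$ and $n$ depend arbitrarily on $N$, with $n\log^3N/N\to0$. Put
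\[
r=\frac nN\big(1+\sqrt p\,\log^3N\big).
\]
\begin{enumerate}
\item[(1)] We have $p^+\le p+O_P(\tau+r)$, and $\tau\le\sqrt{np/N}$.
\item[(2)] If $r=o(\tau)$, the interval is efficient.
\end{enumerate}
\end{theorem}

\begin{corollary}[Regularly varying sums]\label{cor:rv}
Let $F$ be fixed, with mean $\mu$, a finite absolute moment of order greater than $2$, and a tail that is regularly varying with index less than $-2$. Let $p=P(S_n>nb)$, where $S_n$ is a sum of $n$ i.i.d.\ draws from $F$, $b>\mu$ and $n\to\infty$. Take $\bar E\equiv1$. If $Np/n\to\infty$, the interval is efficient and $\sigma\sim\sqrt{n/(Np)}$. If $N=O(n/p)$ and $n\log^3N/N\to0$, then $p^+=O_P(n/N)$.
\end{corollary}

\subsection{Light-Tailed Case.}

Let $F$ be fixed, with mean $\mu$ and with $\psi(t)=\log\int e^{tx}dF(x)$ finite near $0$. Let $p=P(S_n>nb)$ with $b>\mu$, and suppose that $\psi'(\theta)=b$ for some $\theta>0$. Now $p$ is exponentially small in $n$. Without tail information a valid upper limit is at least of order $\min\{1,n/N\}$ (Theorem \ref{thm:optimal}), so we use an envelope.

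\begin{theorem}[Width for light-tailed sums]\label{thm:light}
Suppose that $\psi(2\theta)<\infty$, that $P(\bar F\le\bar E)\to1$, and that
\begin{equation}\label{eq:envelope}
\int_\R\theta e^{\theta x}\min\{1/N,\bar E(x)\}\,dx=o_P(N^{-1/2}).
\end{equation}
Then the interval is efficient for every sequence $n=n(N)\ge1$, and $\sigma=\Theta(n/\sqrt N)$.
\end{theorem}

If $\bar E$ is the tail of a distribution, the left side of \eqref{eq:envelope} is the integral of $e^{\theta x}$ over its top $1/N$ of mass. By Cauchy--Schwarz, \eqref{eq:envelope} holds for any fixed distribution with a finite exponential moment of order $2\theta$. An example is $\bar E(x)=\min\{1,Ce^{-\lambda x}\}$ with $\lambda>2\theta$, and the limit laws do not depend on $C$ or $\lambda$.

A shape assumption can replace the numerical one. Suppose that $F$ is continuous and $\log\bar F$ is concave. We use the exponential extrapolation that is standard for increasing failure rates \cite{BP}. Let $N\ge4$, $m=\lfloor\sqrt N\rfloor$, and $X_{(1)}\ge\dots\ge X_{(N)}$ be the ordered data. The variables $T_i=\bar F(X_{(i)})$ are uniform order statistics, so their law is known. Let $t_0$ be the $(1-\frac1{2N})$-quantile of $T_m$, and let $\lambda_0$ be the $\frac1{2N}$-quantile of $\log(T_{2m}/T_m)$. Put
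\[
\hat\lambda=\frac{\lambda_0}{X_{(m)}-X_{(2m)}},\qquad
\bar E(x)=\begin{cases}1,&x<X_{(m)},\\ t_0e^{-\hat\lambda(x-X_{(m)})},&x\ge X_{(m)}.\end{cases}
\]

\begin{corollary}[A data-driven envelope]\label{cor:logconcave}
For every continuous $F$ with log-concave tail, this envelope gives $P(p^+<p)\le\alpha+1/N$ for all $h$ and $n$. For the sum above, if $\psi(2\theta)<\infty$, the interval is efficient for every sequence $n=n(N)$.
\end{corollary}

\begin{example}
For a normal input, or a Weibull input with shape greater than one, Corollary \ref{cor:logconcave} gives efficiency for all $b>\mu$. For an exponential input with rate $\lambda$ we have $\theta=\lambda-1/b$, and it gives efficiency for $1<\lambda b<2$. In each case the two limits are $p(1+o_P(1))$ if and only if $N/n^2\to\infty$.
\end{example}

\subsection{Limits on All Methods.}\label{sec:optimal}

The first part of the next theorem is the local argument of Le Cam \cite{vdV}, carried out in the rare-event regimes above. The second is the contamination argument of Bahadur and Savage \cite{BS56}.

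\begin{theorem}[Optimality]\label{thm:optimal}\leavevmode
\begin{enumerate}
\item[(1)] Assume the setting of Theorem \ref{thm:heavy}(2) or Theorem \ref{thm:light}. Let $L^+$ and $L^-$ be any upper and lower limits that miss with probability at most $\alpha$ under every distribution $G$ with $1/2\le dG/dF\le2$. Then for every $y>0$,
\[
\limsup P(L^+\le pe^{\sigma y})\le\Phi(y-z_\alpha),\qquad
\limsup P(L^-\ge pe^{-\sigma y})\le\Phi(y-z_\alpha).
\]
\item[(2)] Let $p=P(S_n>\gamma)$, and let $L^+$ miss with probability at most $\alpha$ under every distribution. Then for every $F$ and $0<u<N$,
\[
P\big(L^+<p+(1-p)[1-(1-u/N)^n]\big)\le\alpha(1-u/N)^{-N}.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:efficient}, $p^+$ attains the first bound in part (1), and $p^-$ attains the second as $\pi\to0$. So a competitor who knows the input density up to a factor of two gains nothing to first order.

The theorem also shows that Theorem \ref{thm:heavy}(1) has the optimal order for every sum with $p\log^6N=O(1)$, where $r=\Theta(n/N)$. Indeed, along a subsequence either $n/N=o(\tau)$ and part (1) applies, or $\tau=O(n/N)$ and part (2) applies with $u<\log(1/\alpha)$. In neither case can a valid upper limit be at most $p+o_P(\tau+r)$.

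\section{Summary of Takeaways.}\label{sec:summary}

\begin{itemize}
\item Input uncertainty in a monotone rare-event model can be quantified with guaranteed coverage, without first classifying the tail.
\item The ratio $p^+/p^-$ tells the user whether the data suffice. No prior guess of $p$ is needed.
\item Extrapolation should supply an upper bound on the tail. Under \eqref{eq:envelope}, its conservatism has no first-order effect.
\item The constants in \eqref{eq:replicate} were chosen for short proofs. The limits may be quite conservative at moderate $N$, and we have not tested them numerically. We also make no efficiency claim in Theorem \ref{thm:light} when $\psi(2\theta)=\infty$, although the coverage guarantees still hold there.
\end{itemize}

\appendix
\section{Proofs.}

We realize the data as $X_j=q(U_j/N)$, where $U$ is an independent copy of $V$. Then
\[
\#\{j:X_j>x\}=R_U(s)\qquad\text{for }s=N\bar F(x).
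\]

\subsection{Coverage.}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $p>0$. Define
\[
\ell_V(s)=(a_V^+)'(s)+\log(1+k_V/3)\,I(s\le3k_V/2),
\]
define $\ell_U$ likewise, and let $w=e^{\ell_V-\ell_U}$. We claim that
\begin{equation}\label{eq:key}
\int_0^sw\le B_{R_U(s)}\qquad(0\le s\le N).
\end{equation}
Write $R=R_U(s)$ and $w_0=\exp((a_V^+)'-(a_U^+)')$. Since $2\eps<\log(3/2)$, we have $2/3\le w_0\le3/2$. Since $e^y\le1+y+3y^2/4$ for $|y|\le1$,
\[
\int_0^sw_0\le s+(a_V^+(s)-k_V)-(a_U^+(s)-k_U)+\kappa(s).
\]
By \eqref{eq:aplus}, $a_U^+(s)\ge s-R+\kappa(s)+d(s,R)$. Also $a_V^+(s)\le a_V^+(R)+d(s,R)$. The two distance terms cancel, and we obtain
\begin{equation}\label{eq:w0}
\int_0^sw_0\le R+a_V^+(R)+k_U .
\end{equation}
Next, for $0<t<N$,
\[
w(t)\le w_0(t)\Big[I(t>3k_U/2)+\frac{I(t\le3k_U/2)}{1+k_U/3}+\frac{k_V}3I(t\le3k_V/2)\Big].
\]
Integrate over $(0,s)$. If $s\le3k_U/2$, the first term contributes $0$, which is at most $R+a_V^+(R)$. Otherwise it contributes at most $\int_0^sw_0-k_U\le R+a_V^+(R)$, by $w_0\ge2/3$ and \eqref{eq:w0}. The second term contributes at most $(9k_U/4)/(1+k_U/3)\le7$, and the third at most $3k_V^2/4$. This proves \eqref{eq:key}.

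We also have $w\le\frac32(1+k_V/3)\le2+k_V$. Hence $F[w]\preceq G^*$ on the event $\{\bar F\le\bar E\}$. On this event, \eqref{eq:mono} and \eqref{eq:jensen} give
\begin{equation}\label{eq:pivot}
p(G^*)\ge p\,e^{\Lambda(V)-\Lambda(U)},\qquad\text{where }\Lambda(V)=n\ip g{\ell_V}.
\end{equation}
The function $\Lambda$ depends on the unknown $F$, but $\Lambda(U)$ and $\Lambda(V)$ are i.i.d. If $\bar F\le\bar E$ and $p^+<p$, then $P(p(G^*)\ge p\mid U)\le\alpha$, and so $P(\Lambda(V)\ge\Lambda(U)\mid U)\le\alpha$. This conditional probability is the $p$-value of $\Lambda(U)$ under its own law. It is therefore at most $\alpha$ with probability at most $\alpha$.

If $\bar F\le\bar E$ and the $j$th largest of $m$ replicates is below $p$, then fewer than $j$ of the $m$ values $\Lambda(V)$ reach $\Lambda(U)$. By exchangeability this has probability at most $j/(m+1)$. With several inputs, each has its own profile, and \eqref{eq:pivot} holds with $\Lambda$ replaced by the sum of the corresponding terms.
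\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Condition on the first subsample, and write $N$ for $N_1$. Let $\ell=\log(1-(a_U^-)')$, so that $|\ell|\le2\eps$. Suppose that $a_U^-(k)\le k$. For $s=N\bar F(x)$ and $R=R_U(s)\ge k$,
\[
\int_k^Re^\ell=R-a_U^-(R)-(k-a_U^-(k))\le R-a_U^-(R)\le s,
\]
where the last step is \eqref{eq:aminus} at $t=R$. Thus $\hat F[e^\ell I(s>k)]\preceq F$. By \eqref{eq:mono}, and \eqref{eq:jensenk} applied to $\hat F$,
\[
p\ge p(\hat F_k)e^{n\ip{\hat g}\ell}\ge p(\hat F_k)\exp\big(n\ip{\tilde g}\ell-2n\ip{|\hat g-\tilde g|}\eps\big).
\]
So $p^->p$ requires $a_U^-(k)>k$ or $\ip{\tilde g}\ell<\eta$. These events have probabilities at most $\pi\alpha$ and $(1-\pi)\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:obstruction}]
(1) Let $n=3N^2$. Consider the event that at least $2n/3$ inputs exceed $0$ and at least $n/3$ exceed $1$. By the central limit theorem, $p$ has a limit in $(0,1)$. The proportions among $n$ draws fluctuate by $O(1/N)$, so $p(G^*)-I(\zeta(G^*)>0)\to0$ in probability, with the inequality read coordinatewise. Hence the conditional probability of $\{p(G^*)\ge p\}$ converges in law to $\Pi=P(Y+Y'>0\mid Y)$, where $Y'$ is an independent copy of $Y$. We have $\Pi\le\min\{\Pi_0,\Pi_1\}$, where each $\Pi_j=P(Y_j+Y'_j>0\mid Y)$ is uniform on $(0,1)$. As $Y$ is nondegenerate, $P(\Pi<\alpha)>\alpha$. The upper percentile limit misses whenever the conditional probability is below $\alpha$.

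(2) Let $l=\lfloor N\log3/\log(3/2)\rfloor$ and $n=N+l$. Consider the event that the first $N$ inputs all exceed $1$ or the last $l$ all exceed $0$. Under $F$ both alternatives have probability of order $3^{-N}$. Therefore
\[
N^{-1/2}\log(p(G^*)/p)=\max\Big\{3\zeta_1(G^*),\frac{3l}{2N}\zeta_0(G^*)\Big\}+o_P(1).
\]
The conditional probability of $\{p(G^*)\le p\}$ converges in law to $P(Y+Y'<0\mid Y)$, and we conclude as before.
\end{proof}

\subsection{Accuracy of the Majorants.}

The constants in this subsection do not depend on $N\ge2$. We drop the subscript $V$.

\begin{lemma}[Overshoot]\label{lem:majorant}
There is a process $\Delta$ with $E\Delta(t)\le C/\eps(t)$ such that, on $[0,N]$,
\[
0\le a^+-D-\kappa\le\Delta,\qquad 0\le a^-+D\le\Delta .
\]
Moreover $\kappa(N)\le C\log^3N$.
\end{lemma}

\begin{proof}
The bound on $\kappa(N)$ follows by integration. The lower bounds follow by taking $s=t$ in \eqref{eq:aplus} and \eqref{eq:aminus}. Let $\Omega(z)=2\int_0^z\eps_0$, which is concave and $1$-Lipschitz. Since $\eps(s)\le\eps_0(s)+\eps_0(N-s)$ and $\eps_0$ decreases,
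\[
d(s,R(s))\le\Omega(|D(s)|)\le\Omega(|D(t)|)+|D(s)-D(t)|.
\]
Also $\kappa(s)-\kappa(t)\le\frac35d(s,t)$. So the upper bounds hold with
\[
\Delta(t)=\Omega(|D(t)|)+2\sup_s\{|D(s)-D(t)|-d(s,t)/5\}.
\]
Put $y=\min\{t,N-t\}$. As $ED(t)^2\le y$, the first term has mean at most
\[
\Omega(\sqrt y)\le C(8+y)^{1/4}\log(8+y)\le C/\eps_0(y).
\]

For the second term let $M(x)=\sup_{|s-t|\le x}|D(s)-D(t)|$. On each side of $t$, apply Bernstein's inequality to the number of points within distance $x$. Given this number $m$, apply the inequality of \cite{Massart}, which says that the Kolmogorov distance of $m$ i.i.d.\ points exceeds $u$ with probability at most $2e^{-2mu^2}$. The result is
\[
P(M(x)>z)\le8\exp\Big(-\frac{z^2}{8(x+z)}\Big),
\]
and hence $EM(x)^2\le Cx$ for $x\ge1$.

Let $x_j=2^j/\eps_0(y)^2$ and $z_j=x_j\eps_0(y+x_j)/5$ for $j\ge0$. If $|s-t|\ge x_j$, then $d(s,t)/5\ge z_j$. So the supremum is at most $M(x_0)+\sum_jM(2x_j)I(M(2x_j)>z_j)$. By Cauchy--Schwarz and $z_j\le x_j$, its mean is at most
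\[
C\sqrt{x_0}+C\sum_{j\ge0}\sqrt{x_j}\exp\big(-c\,x_j\eps_0(y+x_j)^2\big).
\]
If $x_j\le8+y$, then $x_j\eps_0(y+x_j)^2\ge2^{j-1}$, and these terms sum to at most $C\sqrt{x_0}$. Otherwise $x_j\eps_0(y+x_j)^2\ge(\log x_j)^2/32$, and these terms sum to at most $C$. Finally, $\sqrt{x_0}=1/\eps(t)$.
\end{proof}

At distance $y$ from an endpoint, the overshoot is smaller than the fluctuation $\sqrt y$ by a factor of order $\log y$. The reciprocals of these factors are square summable over dyadic scales, which gives the next lemma.

\begin{lemma}[Monotone linear functionals]\label{lem:linear}
Let $g$ be a nonincreasing square-integrable probability density on $(0,1)$. Put $v=\|g-1\|_2$ and $\Gamma=N\int_0^{1/N}g$. For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that
\[
E\Big|N\ip g{(a^\pm)'}\pm\sum_{j=1}^N\big(g(V_j/N)-1\big)\Big|+N\ip g{\eps^2}
\le\delta\sqrt N\,v+C_\delta(\Gamma+\log^3N).
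\]
\end{lemma}

\begin{proof}
Let $u(s)=g(s/N)-1$ and $y=\min\{s,N-s\}$, and let $\omega(s)=1/(\sqrt{8+y}\,\log(8+y))$. Then $\eps^2+|(1/\eps)'|\le C\omega$. Also $\Gamma\ge1$, $\int_0^1|u|\le2\Gamma$, and $|u|\le\Gamma$ on $[1,N)$. First,
\[
N\ip g{\eps^2}\le C\log^3N+C\int_0^N|u|\omega ,
\]
and $\int(1+u)\,d\kappa$ is three times the left side.

Let $\rho$ be $a^+-D-\kappa$ or $a^-+D$. Since $\int(1+u)\,dD=-\sum_ju(V_j)$, it remains to bound
\[
\int_0^N(1+u)\,d\rho=\rho(N)-\rho(0)+\int_0^1u\,d\rho+\int_1^Nu\,d\rho .
\]
By Lemma \ref{lem:majorant}, $\rho\ge0$ and $E\rho(s)\le C/\eps(s)$. The mean variation measure of $\rho$ has density at most $3$. So the first three terms have mean absolute value at most $C\Gamma$. Almost surely $u$ and $\rho$ have no common jumps. We integrate the last term by parts, take expectations using the monotonicity of $u$, and integrate by parts again:
\[
E\Big|\int_1^Nu\,d\rho\Big|\le C\Gamma+C\int_{(1,N)}\frac{-du}{\eps}\le C\Gamma+C\int_0^N|u|\omega .
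\]
Finally, for any $y_0\ge1$, Cauchy--Schwarz on $\{y>y_0\}$ gives
\[
\int_0^N|u|\omega\le(2+2y_0)\Gamma+\sqrt N\,v\Big(\frac2{\log(8+y_0)}\Big)^{1/2}.
\]
Choose $y_0$ large in terms of $\delta$.
\end{proof}

\subsection{A Criterion for Efficiency.}

Let $\nu$ be the measure on $(-\infty,\infty]$ with tail $\min\{1/N,\bar E\}$. We first bound the replicate from above. With $R=R_U(s)$, \eqref{eq:aminus} gives
\[
R+a_V^+(R)\le R+d(s,R)+a_V^+(s)\le s+a_U^-(s)+a_V^+(s).
\]
It follows from \eqref{eq:replicate} that
\begin{equation}\label{eq:dominate}
G^*\preceq F[1+f^*]+c^*\nu,\qquad f^*=(a_V^++a_U^-)',\quad c^*=a_U^-(0)+k_V+k_V^2+7 .
\end{equation}
Here $|f^*|\le2\eps$, and $c^*=O_P(1)$ by Lemma \ref{lem:majorant}.

We shall verify the following conditions in both regimes.
\begin{enumerate}
\item[(R1)] $\Gamma+\log^3N=o(\sqrt Nv)$, and $\int(g-1)^2I(|g-1|>\delta\sqrt Nv)=o(v^2)$ for every $\delta>0$.
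\item[(R2)] $P(\bar F\le\bar E)\to1$, and for every fixed $c$, uniformly over $|f|\le2\eps$,
\[
\log\big(p(F[1+f]+c\nu)/p\big)\le n\ip gf+o_P(\sigma).
\]
\item[(R3)] $\log(p(F_c)/p)=o(\sigma)$ for every fixed $c$.
\end{enumerate}
Put $Z_U=\sum_j(g(U_j/N)-1)/(\sqrt Nv)$, and define $Z_V$ likewise. Under (R1), the Lindeberg theorem gives $Z_U\Rightarrow N(0,1)$, and Lemma \ref{lem:linear} gives
\begin{equation}\label{eq:lin}
n\ip g{(a_U^\pm)'}=\mp\sigma Z_U+o_P(\sigma),\qquad n\ip g{\eps^2}=o(\sigma).
\end{equation}

\begin{lemma}[Linear expansions]\label{lem:expand}
Assume (R1)--(R3). Let $k$ be a bounded integer, and let $\hat g$ be the profile of $\hat F_k$. Then
\begin{enumerate}
\item[(1)] $\log(p(G^*)/p)=\sigma(Z_U-Z_V)+o_P(\sigma)$;
\item[(2)] $\log(p(\hat F_k)/p)=\sigma Z_U+o_P(\sigma)$ and $n\ip{|\hat g-g|}\eps=o_P(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The upper bound follows from \eqref{eq:dominate}, (R2) and \eqref{eq:lin}. Here and below, a tight random $c$ is handled by monotonicity in $c$. The lower bound follows from \eqref{eq:pivot} and \eqref{eq:lin}, because the indicator terms in $\ell_U$ and $\ell_V$ contribute $O_P(n\Gamma/N)=o_P(\sigma)$.

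(2) Fix $c$, and let $\ell(s)=\eps(s)\operatorname{sign}((g_c-g)(s/N))$. Then $|e^\ell-1|\le2\eps$ and $e^\ell-1\le\ell+\eps^2$. By \eqref{eq:jensenk}, (R3), (R2) and \eqref{eq:lin},
\[
n\ip{g_c}\ell-o(\sigma)\le\log(p(F[e^\ell])/p)\le n\ip g\ell+o(\sigma).
\]
Thus $n\ip{|g_c-g|}\eps=o(\sigma)$. For $|f|\le2\eps$ we have $|\log(1+f)|\le4\eps$ and $\log(1+f)\ge f-4\eps^2$. So \eqref{eq:jensenk} gives, uniformly over such $f$,
\begin{equation}\label{eq:deleted}
\log\big(p(F[(1+f)I(s>c)])/p\big)\ge n\ip gf-o(\sigma).
\end{equation}

Now let $|f|\le\eps$, $J(t)=\int_0^tf$ and $\hat G=\hat F[(1+f)I(s>k)]$. For $s=N\bar F(x)$ and $R=R_U(s)$, the tail of $\hat G$ at $x$ is $(R+J(R)-k-J(k))_+/N$. Since $|J(R)-J(s)|\le d(s,R)$,
\[
s+J(s)-a_U^+(s)\le R+J(R)\le s+J(s)+a_U^-(s).
\]
Also $R+J(R)\le2Ws$, where $W=\sup_sR_U(s)/s$. By \cite{Daniels}, $P(W>z)\le1/z$. Since $1+f-(a_U^+)'\ge1/2$, these bounds imply
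\[
F\big[(1+f-(a_U^+)')\,I(s>2k_U+4k)\big]\ \preceq\ \hat G\ \preceq\ F[1+f+(a_U^-)']+(a_U^-(0)+2W)\nu
\]
on $\{\bar F\le\bar E\}$. By \eqref{eq:deleted}, (R2) and \eqref{eq:lin}, uniformly over $|f|\le\eps$,
\begin{equation}\label{eq:uniform}
\log(p(\hat G)/p)=\sigma Z_U+n\ip gf+o_P(\sigma).
\end{equation}
Taking $f=0$ gives the first claim. For the second, take $f=e^\ell-1$ with $\ell(s)=\frac12\eps(s)\operatorname{sign}((\hat g-g)(s/N))$. Comparing \eqref{eq:uniform} with \eqref{eq:jensenk} for $\hat F$ gives $n\ip{\hat g}\ell\le n\ip g\ell+o_P(\sigma)$, as required.
\end{proof}

\begin{lemma}[Criterion]\label{lem:criterion}
Suppose that (R1)--(R3) hold for the sample size $N$ and the given envelope. Suppose that they also hold for the sizes $N_0$ and $N_1$, with some envelope. Then \eqref{eq:efficient} holds.
\end{lemma}

\begin{proof}
The variable $Z_V$ is independent of $U$ and asymptotically standard normal. So Lemma \ref{lem:expand}(1) gives $\log(p^+/p)=\sigma(Z_U+z_\alpha)+o_P(\sigma)$.

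For the lower limit we use the notation of \eqref{eq:lowerlimit}, and put $\sigma_1=nv/\sqrt{N_1}$. The integer $k$ is bounded, since $a_V^-(k)\le a_V^-(0)+k/5$ and $Ea_V^-(0)\le C$. Apply Lemma \ref{lem:expand}(2) to both subsamples. As $\eps_0(N_1t)\le\eps_0(N_0t)$, we obtain
\[
n\ip{|\hat g-g|}\eps+n\ip{|\tilde g-g|}\eps=o_P(\sigma).
\]
Together with \eqref{eq:lin}, this shows that $n\ip{\tilde g}{\log(1-(a_V^-)')}=-\sigma_1Z_V+o_P(\sigma)$. Hence $n\eta=-\sigma_1z_{(1-\pi)\alpha}+o_P(\sigma)$, and $\log(p^-/p)=\sigma_1(Z_U-z_{(1-\pi)\alpha})+o_P(\sigma)$.
\end{proof}

\subsection{Heavy-Tailed Case.}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
The $n$ functions $E[h\mid\text{input }i]-p$ are orthogonal projections of $h$ onto mutually orthogonal subspaces. So their variances sum to at most $Eh^2\le p$. Regarded as functions of one quantile variable, their average is $p(g-1)$. Hence $p^2v^2\le p/n$, which is the bound on $\tau$.

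Let $|f|\le2\eps$, $\bar f=\ip1f$ and $f_0=(f-\bar f)/(1+\bar f)$. Then $\chi=\ip1{f_0^2}\le C\log^3N/N$, so $n\chi\le1$ for large $N$. Under the uniform law on $(0,1)^n$, the function $\prod_i(1+f_0(Nt_i))-1-\sum_if_0(Nt_i)$ has second moment $(1+\chi)^n-1-n\chi\le(n\chi)^2$. Its integral against $h$ is therefore at most $\sqrt p\,n\chi$. Adding $c\nu$ increases $p(F[1+f])$ by at most $(1+\bar f+c/N)^n-(1+\bar f)^n$. Thus, for fixed $c$ and large $N$,
\begin{equation}\label{eq:additive}
p(F[1+f]+c\nu)\le(1+\bar f)^n\Big[p+\frac{np\ip{g-1}f}{1+\bar f}+C_c\,r\Big].
\end{equation}
Since $g\le1/p$, we also have
\begin{equation}\label{eq:gammar}
\frac{np}N(\Gamma+\log^3N)\le r,\qquad\text{while}\qquad\frac{np}N\sqrt Nv=\tau .
\end{equation}

(1) Apply \eqref{eq:additive} to \eqref{eq:dominate}. Lemma \ref{lem:majorant} gives $\ip1{f^*}=O_P(\log^3N/N)$. Lemma \ref{lem:linear} and \eqref{eq:gammar} give $np\ip g{f^*}=O_P(\tau+r)$. Hence $p(G^*)\le p+O_P(\tau+r)$. By Markov's inequality, the same bound holds for its conditional quantile.

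(2) Condition (R1) follows from \eqref{eq:gammar} and $|g-1|\le1/p=o(\sqrt Nv)$. Taking logarithms in \eqref{eq:additive} bounds the left side of (R2) by
\[
n\ip gf+Cn\,|\bar f\ip{g-1}f|+C_c\,r/p .
\]
The middle term is at most $Cnv\ip1{f^2}\le C\sigma\log^3N/\sqrt N$, and $r/p=o(\sigma)$. This proves (R2). Condition (R3) holds because $p-p(F_c)\le cn/N$, and $n/N=o(\tau)$ together with $\tau^2\le np/N$ forces $n/N=o(p)$. The hypotheses are unchanged when $N$ is replaced by $N_0$ or $N_1$, so Lemma \ref{lem:criterion} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rv}]
By \cite[(1.25b)]{Nagaev}, $p\sim n\bar F((b-\mu)n)$. In particular $np\to0$. By the weak law of large numbers, for each $\delta>0$,
\[
p^2v^2=\int P(S_{n-1}>nb-x)^2\,dF(x)-p^2\ge(1-o(1))\bar F((b-\mu+\delta)n)-p^2 .
\]
Regular variation and the bound $p^2v^2\le p/n$ give $p^2v^2\sim p/n$, so $\tau\sim\sqrt{np/N}$. If $Np/n\to\infty$, then $n^2=o(N)$ and
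\[
r/\tau\sim\sqrt{n/(Np)}+\sqrt{n/N}\log^3N\to0 .
\]
If $N=O(n/p)$, then $N=O(p^{-2})$ and $\sqrt p\log^3N\to0$. So $p+\tau+r=O(n/N)$.
\end{proof}

\subsection{Light-Tailed Case.}

\begin{proof}[Proof of Theorem \ref{thm:light}]
Constants may now depend on $F$ and $b$, but not on $n$ or $N$. Let $\varphi(x)=e^{\theta x-\psi(\theta)}$ and $\mathcal I=\theta b-\psi(\theta)$. Then $\phi=\varphi\circ q$ is a nonincreasing square-integrable density on $(0,1)$.

\emph{Step 1: tilting bounds.} We follow the change of measure of Bahadur and Ranga Rao \cite{BR}. The tilted law $\varphi\,dF$ has mean $b$. By the Berry--Esseen theorem, for a large constant $A$ and all large $n$, it gives $\{0<S_n-nb\le A\}$ probability at least $c/\sqrt n$. Since $p>0$ for each $n$,
\begin{equation}\label{eq:BR}
p\ge c\,n^{-1/2}e^{-n\mathcal I}\qquad(n\ge1).
\end{equation}
Let $G=F[1+f]$ with $|f|\le2\eps$, and let $M=\int\varphi\,dG=1+\ip\phi f$. The law $\varphi\,dG/M$ has density between $3/7$ and $7/3$ with respect to $\varphi\,dF$. So its variance is bounded below and its third absolute moment is bounded above. By Berry--Esseen, its $j$-fold convolution gives every unit interval mass at most $C/\sqrt{j+1}$. Hence
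\begin{equation}\label{eq:convolution}
G^{*j}((y,\infty))\le C(j+1)^{-1/2}M^je^{j\psi(\theta)-\theta y}\qquad(j\ge0,\ y\in\R).
\end{equation}
Combining this with \eqref{eq:BR}, for $1\le k\le n$,
\begin{equation}\label{eq:product}
G^{*(n-k)}\Big(\big(nb-\textstyle\sum_{i\le k}x_i,\infty\big)\Big)\le Cp\sqrt{\dfrac n{n-k+1}}\,M^{n-k}\displaystyle\prod_{i\le k}\varphi(x_i).
\end{equation}
Take $G=F$. Then any $k\le\lceil n/2\rceil$ coordinates of $Q$ have joint density at most $C_0\prod_i\phi(t_i)$, for a constant $C_0\ge1$. In particular $g\le C_0\phi$.

\emph{Step 2: (R1).} We have $\int(g-1)(q-\mu)=E[S_n/n\mid S_n>nb]-\mu\ge b-\mu$. By Cauchy--Schwarz, $v$ is bounded below. Since $g\le C_0\phi\in L^2$, $v$ is bounded above, $\Gamma=o(\sqrt N)$, and the Lindeberg condition holds. Also $\sigma=\Theta(n/\sqrt N)$.

\emph{Step 3: (R2).} Put $\chi=\ip\phi{\eps^2}$ and $\beta=\int\varphi\,d\nu$. Lemma \ref{lem:linear}, applied to $\phi$, gives $\chi=o(N^{-1/2})$. By \eqref{eq:envelope}, $\beta=o_P(N^{-1/2})$.

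For $1\le k\le\lceil n/2\rceil$ let $Y=\sum_{i\le k}(f(Nt_i)-\ip\phi f)$. Under the product density $\prod_i\phi(t_i)$, the summands are independent, centered and bounded. There $EY^2\le4n\chi$ and $Ee^{2Y}\le e^{Cn\chi}$. We transfer the means of the nonnegative functions $Y^2$ and $e^{2Y}-1-2Y$ to $Q$ by Step 1:
\[
|E_QY|\le C\sqrt{n\chi},\qquad E_Qe^{2Y}\le1+2E_QY+C_0(e^{Cn\chi}-1).
\]
We use $e^{-x}(1+x)\le1$, together with $\sqrt x\le1+x$ and $1+C(e^x-1)\le e^{Cx}$ for $x\ge0$ and $C\ge1$. They give
\[
E_Qe^{2(Y-E_QY)}\le1+Ce^{Cn\chi}(e^{Cn\chi}-1)\le e^{C'n\chi}.
\]
Apply Cauchy--Schwarz to the two halves of the coordinates. Since $1+f\le e^f$, we obtain
\[
p(G)\le p\,e^{n\ip gf+Cn\chi}.
\]
The bound on $E_QY$ with $k=\lceil n/2\rceil$ also gives $M^n\le e^{n\ip\phi f}\le Ce^{n\ip gf+Cn\chi}$.

Now expand $(G+c\nu)^{\otimes n}$ by the number $k$ of coordinates drawn from $c\nu$. Use \eqref{eq:product}, with $\sqrt{n/(n-k+1)}\le2^k$ and $M\ge1/2$:
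\[
p(G+c\nu)\le p(G)+CpM^n(e^{4cn\beta}-1)\le p\exp\big(n\ip gf+Cn\chi+Ccn\beta\big).
\]
This proves (R2).

\emph{Step 4: (R3).} Let $\delta=\int_0^{c/N}\phi=o(N^{-1/2})$. A union bound under $Q$ gives $p(F_c)/p\ge1-C_0n\delta$. This suffices when $C_0n\delta\le1/2$.

Otherwise $n$ is large. Let $\psi_c(t)=\log\int e^{tx}dF_c(x)$. As $N\to\infty$, $\psi_c$ and each of its derivatives converge to those of $\psi$, uniformly near $\theta$. We have $\psi_c(\theta)=\psi(\theta)+\log(1-\delta)$. Since $(q-b)\phi\in L^{3/2}$, H\"older's inequality gives $\psi_c'(\theta)-b=O(N^{-1/3})$. So $\psi_c(t)-tb$ is minimized at a point $\theta_c\to\theta$, and its minimum is at least $-\mathcal I-2\delta-CN^{-2/3}$. The proof of \eqref{eq:BR} applies uniformly to $F_c$ tilted by $\theta_c$. By \eqref{eq:convolution}, $p\le Cn^{-1/2}e^{-n\mathcal I}$. Therefore
\[
\log(p(F_c)/p)\ge-C-2n\delta-CnN^{-2/3}=-o(n/\sqrt N),
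\]
where we absorbed the constant using $C_0n\delta>1/2$.

The same argument applies to $N_0$ and $N_1$ with the envelope $\bar F$, which satisfies \eqref{eq:envelope}. Lemma \ref{lem:criterion} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:logconcave}]
With probability at least $1-1/N$, we have $T_m\le t_0$ and $\log(T_{2m}/T_m)\ge\lambda_0$. Then $\hat\lambda$ is at most the slope of the chord of $-\log\bar F$ between $X_{(2m)}$ and $X_{(m)}$. Convexity gives $\bar F\le\bar E$, and Theorem \ref{thm:upper} gives the coverage.

Since $m/\log N\to\infty$, binomial Chernoff bounds give $t_0\sim m/N$ and $\lambda_0\to\log2$. They also give $T_m/t_0\to1$ and $T_{2m}/T_m\to2$ in probability. So $\hat\lambda$ is $1+o_P(1)$ times the chord slope. The slope of $-\log\bar F$ has a limit in $(0,\infty]$ at the right endpoint. This limit exceeds $2\theta$, for otherwise $\bar F(x)\ge ce^{-2\theta x}$ for all large $x$, and $\psi(2\theta)=\infty$. Hence $\hat\lambda\ge2\theta$ with probability tending to one. In that case, for large $N$, the integral in \eqref{eq:envelope} equals
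\[
\frac{\hat\lambda}{\hat\lambda-\theta}\cdot\frac{e^{\theta X_{(m)}}(Nt_0)^{\theta/\hat\lambda}}N\le\frac2{\sqrt N}\big(t_0e^{2\theta X_{(m)}}\big)^{1/2}.
\]
This is $o_P(N^{-1/2})$, because $\bar F(x)e^{2\theta x}\to0$ at the right endpoint. Now apply Theorem \ref{thm:light}.
\end{proof}

\subsection{Optimality.}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
(1) Conditions (R1) and (R2) were verified above. Let $\xi=(g-1)/v$. By (R1), there are $\delta_N\to0$ with $\int\xi^2I(|\xi|>\delta_N\sqrt N)\to0$. Let $\xi_N$ be $\xi I(|\xi|\le\delta_N\sqrt N)$ minus its mean, so that $\|\xi_N-\xi\|_2\to0$. Fix $y'>y$ and put $f(s)=y'\xi_N(s/N)/\sqrt N$.

As $\xi$ is monotone with norm one, $|\xi(t)|\le\min\{t,1-t\}^{-1/2}$. Hence
\[
|f(s)|\le2y'\min\big\{\delta_N,\ \min\{s,N-s\}^{-1/2}\big\},
\]
which is at most $2\eps(s)$ for all $s$ when $N$ is large. So $G=F[1+f]$ is a distribution with $1/2\le dG/dF\le2$. By \eqref{eq:jensen}, \eqref{eq:lin} and (R2),
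\[
\log(p(G)/p)=n\ip gf+o(\sigma)=\sigma y'+o(\sigma).
\]
Thus $\{L^+\le pe^{\sigma y}\}$ has probability at most $\alpha$ under $G$ for large $N$. The log-likelihood ratio $\sum_j\log(1+f(U_j))$ converges in law to $N(-y'^2/2,y'^2)$, since $\sup|f|\to0$ and $N\ip1{f^2}\to y'^2$. By the Neyman--Pearson lemma and Le Cam's third lemma, the limit superior of the probability of this event under $F$ is at most $\Phi(y'-z_\alpha)$. Let $y'\downarrow y$. For $L^-$, replace $f$ by $-f$.

(2) Let $G_x$ be $(1-u/N)F$ plus a point mass $u/N$ at $x$. Every event has probability under $G_x$ at least $(1-u/N)^N$ times its probability under $F$. So $P(L^+<p(G_x))\le\alpha(1-u/N)^{-N}$ under $F$. As $x\to\infty$, $p(G_x)$ increases to $p+(1-p)[1-(1-u/N)^n]$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AE} Abramson J, Evans SN (2014) Lipschitz minorants of Brownian motion and L\'evy processes. \emph{Probab. Theory Related Fields} 158:809--857.

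\bibitem{Anderson} Anderson TW (1969) Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. \emph{Bull. Internat. Statist. Inst.} 43:249--251.

\bibitem{BR} Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. \emph{Ann. Math. Statist.} 31:1015--1027.

\bibitem{BS56} Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27:1115--1122.

\bibitem{BP} Barlow RE, Proschan F (1965) \emph{Mathematical Theory of Reliability} (Wiley).

\bibitem{BS93} Barton RR, Schruben LW (1993) Uniform and bootstrap resampling of empirical distributions. \emph{Proc. Winter Simulation Conf.}, 503--508.

\bibitem{Buehler} Buehler RJ (1957) Confidence intervals for the product of two binomial parameters. \emph{J. Amer. Statist. Assoc.} 52:482--493.

\bibitem{CLL} Chen M, Lam H, Liu Z (2024) Quantifying distributional input uncertainty via inflated Kolmogorov-Smirnov confidence band. arXiv:2403.09877.

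\bibitem{Cox} Cox DR (1975) A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62:441--444.

\bibitem{Daniels} Daniels HE (1945) The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. London A} 183:405--435.

\bibitem{DPZ} Duffin RJ, Peterson EL, Zener C (1967) \emph{Geometric Programming: Theory and Application} (Wiley).

\bibitem{DW} Duffy KR, Williamson BD (2015) Estimating large deviation rate functions. arXiv:1511.02295.

\bibitem{Gaffke} Gaffke N (2005) Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14:451--467.

\bibitem{HLL} Huang Z, Lam H, Liu Z (2024) Propagation of input tail uncertainty in rare-event estimation: A light versus heavy tail dichotomy. arXiv:2401.00172.

\bibitem{LQ} Lam H, Qian H (2017) Optimization-based quantification of simulation input uncertainty via empirical likelihood. arXiv:1707.05917.

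\bibitem{LMT} Learned-Miller E, Thomas PS (2019) A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208.

\bibitem{Li} Li Z (2026) Certified computation of Buehler confidence limits for system reliability. arXiv:2611.00711.

\bibitem{Massart} Massart P (1990) The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18:1269--1283.

\bibitem{Ming} Ming J, Ramdas A, Shen Y, Wang R, Waudby-Smith I (2026) A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

\bibitem{Nagaev} Nagaev SV (1979) Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7:745--789.

\bibitem{RMT} Ramdas A, Martinez-Taboada D (2026) Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

\bibitem{RS} Robinson J, Skovgaard IM (1998) Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. \emph{Ann. Statist.} 26:2369--2394.

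\bibitem{RW} Romano JP, Wolf M (2000) Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28:756--778.

\bibitem{Rubin} Rubin DB (1981) The Bayesian bootstrap. \emph{Ann. Statist.} 9:130--134.

\bibitem{vdV} van der Vaart AW (1998) \emph{Asymptotic Statistics} (Cambridge University Press).

\bibitem{VT} Vlassis N, Thomas PS (2026) An exact distribution-free test for means of nonnegative random variables. Preprint.

\bibitem{Wood} Wood ATA (2000) Bootstrap relative errors and sub-exponential distributions. \emph{Bernoulli} 6:809--834.

\end{thebibliography}
\end{document}
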